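# The Gain of Coded Placement under Correlated User Activity, for Files and Caches with Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a shared link with equal file sizes, equal cache sizes and a common file popularity, uncoded placement is optimal within a constant factor when all users are active. We show that this fails when the active set is random with a known, correlated distribution. For $L$ users and arbitrary file and cache sizes, the largest factor by which coded placement can reduce the expected worst-case load is $\Theta(\log L/\log\log L)$. To be within a constant factor in every system, uncoded placement needs caches $\Theta(\log L)$ times larger. The gain is achieved by storing the XOR of many placements in one cache. The matching bound shows that any scheme can be replaced by a decentralized uncoded one with the same caches, losing a factor $O(\log L/\log\log L)$ on all active sets simultaneously. For the average load, a gain of the same order occurs with equal sizes, a suitable common popularity, and active sets that are intervals of users. The gain is also unbounded under every Zipf popularity with exponent above one. If the uncoded scheme may double its caches, the average-load gain is always $O(\log L)$, and it is $O(\log L/\log\log L)$ when the number of distinct cache sizes is bounded.

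## I. Introduction

In the coded caching problem of Maddah-Ali and Niesen [2], a server fills the users' caches and later answers their requests over a shared link. Most schemes use coding only in the delivery phase. A series of results justifies this choice. For equal sizes, decentralized uncoded placement [3] is within a factor of about two of the optimum [4]. Uncoded placement is also order-optimal for an arbitrary common popularity [5], for arbitrary cache sizes [6], and, under a mild condition, for arbitrary file sizes [7], [8]. Coded placement can be strictly better [9]–[11], but in these settings only by a constant factor.

Usually only some users are active during delivery, and their identities are unknown during placement. The hotplug model [12] fixes the number of active users. There coded placement helps, yet uncoded placement stays within a factor of about two [12], [13]. In [14], activity statistics and correlations guide the assignment of uncoded cache states. Wang, Cui, Jin, Zou, Li and Xiong [1] combine an unknown active set with arbitrary file sizes, cache sizes and popularity. They optimize a decentralized uncoded placement for a substitute number of active users, computed for example from a known activity distribution. They then compare its expected load numerically with converse bounds for all placements.

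This leaves open whether an optimized decentralized placement, or any uncoded placement, is close to optimal in the model of [1]. The model has a feature that the hotplug model lacks. When file sizes or popularities differ, active sets of different cardinalities call for different files to be cached. An uncoded cache must divide its memory among these uses. We show that a coded cache can give all of its memory to each use, and we determine how much this is worth. The contributions are as follows.

- We introduce *superposed placement*, in which a cache holds the XOR of several complete placements. Once the active set is known, a short multicast message removes all but one of them.
- For the worst-case load, averaged over the active set, we prove that the largest gain of coded placement is $\Theta(\log L/\log\log L)$. The upper bound covers all file sizes, cache sizes and activity distributions. We also find the order of the gain when the uncoded caches are $\alpha$ times larger, for every $\alpha\ge1$.
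- For the average load, we obtain the same lower bound with equal sizes and interval activity, and an unbounded gain under Zipf popularity with any exponent above one. For $\alpha\ge2$, we prove an upper bound that is tight for a bounded number of cache sizes and within a factor $O(\log\log L)$ of tight in general.
- We derive a converse bound for arbitrary placements that adds the contributions of all file sizes and cache sizes with only a constant loss.

We know of no earlier unbounded gain of coded placement on a single shared link with a common popularity. The separations are asymptotic, use specially chosen activity distributions, and have unoptimized constants.

Several ingredients are borrowed. Caching XORs of different files and sending the unwanted summands goes back to [2], [9], [10]. Our worst-case construction uses set systems with restricted intersections as Nisan and Wigderson [15] do. The converse starts from the sequential decoding bound of [4], [16]. It combines different numbers of caches through a Han-type inequality, as was done for multi-level popularity in [17]. Comparisons with enlarged caches appear in [18].

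## II. Problem Setting

A server holds $N$ independent files. File $W_n$ consists of $V_nF$ uniform bits, where $V_n>0$ and $F\to\infty$. User $l\in\{1,\dots,L\}$ stores a function $Z_l$ of the files, of length $M_lF$. We take $L\ge4$, write $\mathbf M=(M_l)$, and let $T$ be the number of distinct cache sizes.

After placement, an active set $\mathcal A$ is drawn from a distribution $\pi$ known to the designer. Each $l\in\mathcal A$ requests a file $d_l$, and $(\mathcal A,\mathbf d)$ becomes known to all. The server sends a message $Y$ of $R(\mathcal A,\mathbf d)F+o(F)$ bits, from which every active user decodes its file with vanishing error probability. Define
$$R_{\rm wst}(\mathcal A)=\max_{\mathbf d}R(\mathcal A,\mathbf d),\qquad R_{\rm avg}(\mathcal A)=\mathbb E\,R(\mathcal A,\mathbf d).$$
In the second quantity, requests are i.i.d. with a popularity $(p_n)$ that does not depend on $\mathcal A$. The objectives are the expectations of these loads under $\pi$, as in the random-activity experiments of [1].

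A scheme may use a random seed known to everyone. We consider three nested classes of placements.

- A placement is *file-wise* if every cache is a concatenation of functions of single files.
- It is *uncoded* if every cache is a subset of the library bits.
- It is *decentralized* if user $l$ stores a uniformly random fraction $q_{l,n}$ of file $n$, independently over $l$ and $n$. This is the placement of [1], except that users with equal cache sizes may have different parameters.

Delivery is unrestricted. For either objective, the optimal values over all placements and over these classes satisfy
$$R^*(\mathbf M)\le R^{\rm fw}(\mathbf M)\le R^{\rm unc}(\mathbf M)\le R^{\rm dec}(\mathbf M).$$
For $\alpha\ge1$, the *largest gain of coded placement* is
$$G_{\rm wst}(L,\alpha)=\sup\frac{R^{\rm unc}_{\rm wst}(\alpha\mathbf M)}{R^*_{\rm wst}(\mathbf M)},$$
where the supremum is over all $L$-user systems with a positive denominator. We define $G_{\rm avg}(L,\alpha)$ likewise. Logarithms are to base two. Let $\beta=\beta(L,\alpha)$ be the smallest power of two such that
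$$\beta\ge2\quad\text{and}\quad\alpha\beta\log\beta\ge\log L.\tag{1}$$
For fixed $\alpha$ we have $\beta=\Theta(\log L/\log\log L)$. Also, $\beta=O(1)$ exactly when $\alpha=\Omega(\log L)$.

Entropies are conditioned on the seed, divided by $F$, and taken in the limit along a subsequence. By Fano's inequality, decoding is exact in this limit. We use two standard bounds.

First, let $l_1,l_2,\dots$ be active users. Let $U_1,U_2,\dots$ be collections of files and caches such that $U_{i+1}$ contains $U_i$, $Z_{l_i}$ and $W_{d_{l_i}}$. Then
$$R(\mathcal A,\mathbf d)\ge\sum_iH(W_{d_{l_i}}\mid Z_{l_i},U_i),\tag{2}$$
because $H(Y|U_i)\ge H(W_{d_{l_i}}|Z_{l_i},U_i)+H(Y|U_{i+1})$.

Second, for a set $\mathcal F$ of files put $h_l(\mathcal F)=H(Z_l\mid W_n,\ n\notin\mathcal F)$. If the users of $\mathcal G$ together decode all files of $\mathcal F'\subseteq\mathcal F$ from messages $Y_1,\dots,Y_t$, the cut-set bound gives
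$$\sum_{n\in\mathcal F'}V_n\le\sum_{i=1}^tH(Y_i)+\sum_{l\in\mathcal G}h_l(\mathcal F).\tag{3}$$
For a file-wise placement and disjoint sets $\mathcal F_s$, we have $\sum_sh_l(\mathcal F_s)\le H(Z_l)$.

## III. Decentralized and Superposed Coded Caching

### A. Delivery to a Group of Users

All our schemes send some files uncoded and split the other requests into groups. Each group is served by the procedure of [3], in the following form.

**Lemma 1 (Group Delivery).** *Consider a group of users with a decentralized placement. Suppose that each member lacks at most $v$ of its requested file, and stores at least a fraction $q>0$ of every file requested in the group. Then the group can be served with load at most $v/q$.*

*Proof:* See Appendix A.

### B. Superposed Placement

Let all caches have size $M$. A *component* is a vector of caching fractions that uses memory at most $M$. Take $S$ components, and for each $s$ a coloring $\chi_s$ of the users.

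**Algorithm 1 (Superposed Coded Caching).**

*Placement.*
1. For every component $s$ and color $i$, independently draw a random cache content $X_{s,i}$ with the fractions of component $s$. Pad it with zeros to size $M$.
2. User $l$ stores $Z_l=\bigoplus_{s=1}^SX_{s,\chi_s(l)}$.

*Delivery.*
1. Choose a component $s$ suited to the active set.
2. Send enough data for each active user $l$ to compute $\bigoplus_{s'\ne s}X_{s',\chi_{s'}(l)}$, and hence $X_{s,\chi_s(l)}$.
3. Users with distinct colors $\chi_s$ now hold a decentralized placement. Serve the requests by Lemma 1 and by uncoded transmission.

The second delivery step is cheap if the other colorings take few values on the active set. For example, let user $(i,j)$ of a square grid store $X_{1,i}\oplus X_{2,j}$. If the active users share $j$, the single message $X_{2,j}$ gives all of them component 1. If they share $i$, the message $X_{1,i}$ gives them component 2. An $S$-dimensional grid has too many users to give tight bounds, so the constructions below use more economical colorings.

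## IV. Worst-case Load

### A. Gain of Superposed Placement

**Theorem 1 (Worst-case Separation).** *Let $\alpha\ge1$, and let $b\ge2$ be a power of two. There is a system with equal cache sizes and $\log L\le243\,\alpha b\log b$ in which*
$$R^{\rm fw}_{\rm wst}(\alpha\mathbf M)\ge\frac{3b}{16}\,R^*_{\rm wst}(\mathbf M)>0.$$

*Proof:* See Appendix B.

Since the bound holds for file-wise placements, neither central coordination nor coding within files removes the gap.

### B. Matching Decentralized Scheme

**Theorem 2 (Worst-case Replacement).** *Let the file sizes and cache sizes be arbitrary, and let $\alpha\ge1$. For every scheme with caches $\mathbf M$, there is a decentralized scheme with caches $\alpha\mathbf M$ whose load $R'$ satisfies*
$$R'_{\rm wst}(\mathcal A)\le O(\beta)\,R_{\rm wst}(\mathcal A)\quad\text{for every active set }\mathcal A.$$
*The implied constant is absolute.*

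*Proof:* See Appendix C.

The new placement depends on the original scheme through only one number per user, namely $\max_nH(W_n|Z_l)$.

**Corollary 1 (Largest Worst-case Gain).** *Uniformly in $L$ and $\alpha\ge1$, we have $G_{\rm wst}(L,\alpha)=\Theta(\beta(L,\alpha))$. In particular,*
$$G_{\rm wst}(L,1)=\Theta\!\left(\frac{\log L}{\log\log L}\right),$$
*and $G_{\rm wst}(L,\alpha)=O(1)$ if and only if $\alpha=\Omega(\log L)$.*

*Proof:* Averaging Theorem 2 over $\pi$ gives the upper bound. If $\beta\ge1024$, take $b=\beta/512$. By the minimality of $\beta$,
$$243\alpha b\log b\le\alpha(\beta/2)\log(\beta/2)<\log L.$$
So Theorem 1 applies after adding users that are never active. If $\beta<1024$, empty caches give $G_{\rm wst}\ge1=\Omega(\beta)$. ∎

*Remark 1.* Theorem 2 needs every active set to have access to the same library. If each active set requests only from its own sublibrary, the gain can be $L^{\Omega(1)}$, even for some $\alpha=L^{\Omega(1)}$. This is proved at the end of Appendix B.

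## V. Average Load

### A. Gain of Superposed Placement

With random requests, a simpler activity pattern suffices. The users lie on a line, and the active ones form an interval of random length and position. Nearby users seldom request unpopular files at the same time. They can therefore store identical pieces of those files, which makes these pieces cheap to remove.

**Theorem 3 (Average Separation).** *Let $\alpha\ge1$, and let $b\ge2$ be a power of two. Each statement below holds for some system with unit file sizes, caches of size $b$, and active sets that are intervals.*

1. *For a suitable popularity, $\log L\le37\alpha b\log b$ and $R^{\rm fw}_{\rm avg}(\alpha\mathbf M)\ge\frac b{40}R^*_{\rm avg}(\mathbf M)>0$.*
2. *For the Zipf popularity $p_n\propto n^{-\gamma}$ with any fixed $\gamma>1$, $\log L=O(\alpha b\log b)$ and $R^{\rm fw}_{\rm avg}(\alpha\mathbf M)\ge\Omega(b^{1-1/\gamma})R^*_{\rm avg}(\mathbf M)>0$. These constants depend only on $\gamma$.*

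*Proof:* See Appendix D.

### B. Decentralized Scheme

**Theorem 4 (Average Replacement).** *Let the file sizes, cache sizes and popularity be arbitrary, and let $\alpha\ge2$. For every scheme with caches $\mathbf M$, there is a decentralized scheme with caches $\alpha\mathbf M$ whose load $R'$ satisfies*
$$R'_{\rm avg}(\mathcal A)\le O\big(\beta\min\{T,\log\log L\}\big)\,R_{\rm avg}(\mathcal A)\quad\text{for every active set }\mathcal A.$$
*The implied constant is absolute.*

*Proof:* See Appendix E.

The argument of Corollary 1, applied to Theorems 3 and 4, gives the following.

**Corollary 2 (Largest Average Gain).** *For $\alpha\ge2$,*
$$\Omega(\beta)\le G_{\rm avg}(L,\alpha)\le O(\beta\log\log L).$$
*The lower bound holds for all $\alpha\ge1$. For $\alpha\ge2$ and systems with bounded $T$, the largest gain is $\Theta(\beta)$.*

## VI. Converse Bound

Theorems 2 and 4 rest on one converse bound, valid for every placement. In it, $x_{l,n}$ is the probability that the argument uses a request of user $l$ for file $n$, and $\mu_l$ is a price on that user's memory. We write $W_{<n}=(W_1,\dots,W_{n-1})$.

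**Lemma 2 (Priced Converse Bound).** *Fix a scheme, an active set $\mathcal A$, and an ordered subset of the files, relabeled $1,\dots,N'$. Let $\rho_1\ge\dots\ge\rho_{N'}>0$. For $l\in\mathcal A$, let $\mu_l,f_l,x_{l,n}\ge0$ satisfy*
$$\sum_nx_{l,n}\le\tfrac12,\qquad\sum_lx_{l,n}\le\min\{1,\rho_n\},\tag{4}$$
*and, whenever $x_{l,n}>0$,*
$$x_{l,n}\le\mu_l,\qquad\sum_{i\le n}x_{l,i}\le\frac{\mu_l}{\rho_n},\qquad H(Z_l|W_{<n})\le f_l.\tag{5}$$
*If the requests are independent and $\Pr[d_l=n]\ge x_{l,n}$, then*
$$\mathbb E\,R(\mathcal A,\mathbf d)\ge\frac12\sum_{l,n}x_{l,n}V_n-3\sum_l\mu_lf_l.\tag{6}$$

*Proof:* See Appendix F.

By (4), such request distributions always exist, so the right side of (6) also bounds $R_{\rm wst}(\mathcal A)$ from below. Each cache is charged only once in (6), however many different file sizes contribute to the first sum.

## VII. Conclusion

With correlated user activity, optimizing an uncoded placement can leave an unbounded gap to the optimum, because a coded cache can reuse its memory for active sets of many sizes. For the expected worst-case load with arbitrary file and cache sizes, the largest gap is $\Theta(\log L/\log\log L)$. For the average load, two points remain open: an upper bound without enlarged caches, and whether the extra factor $\min\{T,\log\log L\}$ is needed.

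## Appendix A: Proof of Lemma 1

Let the group have $k$ members. From what it stores, each member designates a uniformly random fraction $q$ of every requested file. For a subset $\mathcal S$ of the group and $l\in\mathcal S$, let $W_{l,\mathcal S}$ consist of the bits of $W_{d_l}$ that $l$ lacks and that, among the other members, are designated by exactly $\mathcal S\setminus\{l\}$. By the law of large numbers, its normalized length is asymptotically at most $vq^{|\mathcal S|-1}(1-q)^{k-|\mathcal S|}$.

For each nonempty $\mathcal S$, send $\bigoplus_{l\in\mathcal S}W_{l,\mathcal S}$ with zero padding. Each $l\in\mathcal S$ knows all the other summands, so it obtains all its missing bits. The lengths sum to at most $(v/q)(1-(1-q)^k)$. ∎

## Appendix B: Proof of Theorem 1

**Users.** Put $S=\lceil8\alpha b\rceil$. Let $D_0=2^{r-2}$ be the least power of two with $D_0\ge3S\log b$. Choose distinct nonzero vectors $u_1,\dots,u_S\in\mathbb F_2^r$, and let $B_s=\{y:\langle u_s,y\rangle=1\}$. Then $|B_s|=2D_0$, and $|B_s\setminus B_{s'}|=D_0$ for $s\ne s'$.

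Form a coordinate set from $\mathbb F_2^r$ and $S\log(4b)$ extra elements. Let $\mathcal D_s$ consist of $B_s$ and the first $s\log(4b)$ extra elements. The users are all binary vectors on the coordinate set. Hence
$$\log L=4D_0+S\log(4b)\le27S\log b\le243\alpha b\log b.$$

An active set *of type $s$* is obtained by fixing all coordinates outside $\mathcal D_s$. It has $m_s=4^{D_0}(4b)^s$ users, and the sets of each type partition the users. Let $\chi_s$ be restriction to $\mathcal D_s$. On a set of type $s$, the coloring $\chi_s$ is injective. Every other $\chi_{s'}$ takes $2^{|\mathcal D_s\cap\mathcal D_{s'}|}\le m_s2^{-D_0}$ values there.

**Files and activity.** Let $M=2$. The library consists of sets $\mathcal F_1,\dots,\mathcal F_S$, where $\mathcal F_s$ has $m_sb^{s-1}$ files of size $b^{-s}$. It does not fit in a cache, so $R^*_{\rm wst}>0$. Put $g_s=m_sb^{-s-1}$. Under $\pi$, type $s$ has probability $\kappa/g_s$, where $\kappa$ normalizes, and the set is uniform within its type.

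**Superposed scheme.** For $i\le s$, component $s$ stores the files of $\mathcal F_i$ at fraction
$$q_{s,i}=(2b)^{s-i}\,b/m_s\le1.$$
It uses memory $\sum_{i\le s}(m_i/b)q_{s,i}=\sum_{i\le s}2^{i-s}\le2$. For an active set of type $s$, the server proceeds as follows.

1. It sends every $X_{s',\chi_{s'}(l)}$ with $s'\ne s$ and $l\in\mathcal A$ once. This costs at most $2Sm_s2^{-D_0}\le g_s$, since $2^{D_0}\ge b^{3S}\ge2Sb^{S+1}$.
2. For each $i\le s$, it serves the requests in $\mathcal F_i$ by Lemma 1. This costs at most $\sum_{i\le s}b^{-i}/q_{s,i}=\sum_{i\le s}2^{i-s}g_s\le2g_s$.
3. It sends the other requested files uncoded, at cost at most $m_sb^{-s-1}=g_s$.

Thus $R^*_{\rm wst}(\mathbf M)\le4\kappa S$.

**File-wise schemes.** Let $\bar h_s$ be the mean of $h_l(\mathcal F_s)$ over all users, so that $\sum_s\bar h_s\le2\alpha$. An active set of type $s$ can request all of $\mathcal F_s$ with $b^{s-1}$ request vectors. By (3),
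$$m_s/b\le b^{s-1}R_{\rm wst}(\mathcal A)+\sum_{l\in\mathcal A}h_l(\mathcal F_s).$$
The mean load over sets of type $s$ is therefore at least $bg_s(1-b\bar h_s)$. The expected load is at least $\kappa b(S-2\alpha b)\ge\frac34\kappa bS$. ∎

**Proof of Remark 1.** Take $\alpha=b$, $S=8b^2$ and $D_0=\log(Sb^2)$. By the Gilbert–Varshamov bound, there are $S$ binary words of length $O(D_0)$ at pairwise distance at least $D_0$. Append to each word its complement, and let $\mathcal D_s$ be the support of the result. These sets have equal size, and $|\mathcal D_s\setminus\mathcal D_{s'}|\ge D_0$.

Define users, types and colorings as above, with equally likely types and $m=2^{|\mathcal D_s|}$. Then $L=b^{O(1)}$. Let sets of type $s$ request only from $\mathcal F_s$, which now has $m$ unit files. With $M=b$, component $s$ stores $\mathcal F_s$ at fraction $b/m$. The load is at most $m/b+Sbm2^{-D_0}=2m/b$. By (3), a file-wise scheme with caches of size $b^2$ has expected load at least $m(1-b^2/S)=7m/8$. ∎

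## Appendix C: Proof of Theorem 2

The following notation is shared with Appendix E. Put $C=2^{11}$ and $\Lambda=32C\beta$. Powers of two may have negative exponents. File $n$ has *class* $c=c(n)$ if $2^{c-1}<V_n\le2^c$. A *scale* is one of the numbers $1,\beta,\dots,\beta^{\lceil\log_\beta L\rceil}$. By (1), there are at most $2\alpha\beta$ scales.

In this appendix, order the files so that $V_1\ge\dots\ge V_N$. Let $n_c$ be the number of files of class at least $c$.

### 1) Placement of large files

Let $e_l=\max_nH(W_n|Z_l)$. A user with $e_l=0$ can store the whole library and is ignored from now on. Otherwise let $\theta_l$ be the power of two in $[4e_l,8e_l)$. Call file $n$ *large for $l$* if $V_n>\theta_l$. The large files are $1,\dots,a_l$ for some $a_l\ge0$, and they form a union of classes.

User $l$ stores each large file at fraction $1-\theta_l/(2V_n)\ge\frac12$. Of $M_l$, this leaves
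$$f_l=M_l-\sum_{n\le a_l}(V_n-\theta_l/2).$$
Since the files are independent,
$$H(Z_l|W_{\le a_l})\le M_l-\sum_{n\le a_l}(V_n-e_l)\le f_l-a_l\theta_l/4.$$
Therefore
$$H(Z_l|W_{\le a_l})\le f_l,\qquad a_l\theta_l\le4f_l.\tag{7}$$

### 2) Placement of the other files

For $\nu>0$ and a scale $m$, define
$$r_\nu(n)=\min\{\nu,\sqrt{\nu/n}\},\qquad J_l(\nu,m)=\{n\le N:\max\{a_l,\nu\}<n\le m^2/\nu\}.$$
A pair $(c,k)$ is *admissible* if class $c$ is nonempty and $k$ is a power of two with $1\le k\le\min\{L,n_c/2\}$. Its scale $m$ is the least scale that is at least $k$. Its *price* is $\nu=k^2/\hat n_c$, where $\hat n_c$ is the power of two in $[n_c,2n_c)$. Note that $\nu\le k\le m\le\beta k$.

User $l$ *accepts* the pair if $2^c\le\theta_l$ and
$$\sum_{n\in J_l(\nu,m)}V_nr_\nu(n)\le C\nu f_l.\tag{8}$$
For $n>a_l$, let $z_{l,n}\in[0,1]$ be the smallest numbers such that

- $z_{l,n}=1$ for $a_l<n\le2a_l$;
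- $z_{l,n}\ge1/k$ whenever $l$ accepts $(c,k)$, file $n$ has class $c$, and $n>k$.

User $l$ stores file $n$ at fraction $z_{l,n}/\Lambda$.

We check the memory constraint. By (7), the first rule contributes at most $4f_l$ to $\sum_nV_nz_{l,n}$. For the second rule, fix a scale $m$ and let $\nu_*$ be the least price of an accepted pair of that scale. A file $n$ affected by any accepted pair $(c,k)$ of that scale satisfies
$$n>a_l,\qquad n>k\ge\nu_*,\qquad\nu_*n\le k^2\le m^2.$$
Hence $n\in J_l(\nu_*,m)$ and $1/k\le r_{\nu_*}(n)/\nu_*$. By (8), all these pairs together contribute at most $Cf_l$. The total memory is thus at most
$$M_l-f_l+(4+2\alpha\beta C)f_l/\Lambda\le M_l-f_l+\alpha f_l\le\alpha M_l.$$

### 3) Delivery

Fix $\mathcal A$, and write $R=R_{\rm wst}(\mathcal A)$ for the original scheme. Since $R\ge e_l$, every active user has $\theta_l\le8R$.

Users with the same threshold $\theta$ that request large files form one group. By Lemma 1 it costs at most $\theta$. These groups cost at most $16R$ in total.

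The remaining requests are served class by class. Consider a nonempty class $c$ with $2^c\le\max_{l\in\mathcal A}\theta_l$. Call an active user *bad* for an admissible pair $(c,k)$ if $2^c\le\theta_l$, $n_c>2a_l$, and $l$ does not accept the pair. Let $K_c\ge1$ be the least power of two $k$ such that $(c,k)$ is inadmissible or has at most $2\beta k$ bad users.

If $(c,K_c)$ is inadmissible, sending each requested file of the class once costs at most $2K_c2^c$. Otherwise, send uncoded the files of the class with index at most $K_c$ and those requested by bad users. Serve the other requests by Lemma 1 with $q=1/(\Lambda K_c)$. In both cases the class costs at most $(1+2\beta+\Lambda)K_c2^c$.

It remains to prove that $\sum_cK_c2^c=O(R)$.

### 4) Selecting bad users

Classes with $K_c=1$ contribute at most $16R$. For every other class put $k_c=K_c/2$. Then $(c,k_c)$ is admissible and has more than $2\beta k_c$ bad users. Let $\mathcal C$ consist of those of these classes whose $k_c$ exceeds $k_{c'}$ for all such $c'>c$. Summing geometric series gives
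$$\sum_cK_c2^c\le16R+4\sum_{c\in\mathcal C}k_c2^c.\tag{9}$$

Let $m_c$ and $\nu_c$ be the scale and price of $(c,k_c)$. Go through $\mathcal C$ in increasing order of $k_c$, and select for each class $m_c$ bad users not selected before. This is possible because $m_c\le\beta k_c$, and fewer than $\beta k_c$ users were selected earlier.

For a user selected for class $c$, write $m_l=m_c$, $\nu_l=\nu_c$ and $J_l=J_l(\nu_c,m_c)$. The interval $J_l$ contains
$$I_c=\{n:n_c/2<n\le n_c\},$$
and $r_{\nu_c}(n)\ge k_c/(2n_c)$ on $I_c$.

Give the selected users weights $w_l\in[0,1/m_l]$, and define the coverage
$$y_{\nu,n}=\sum_{l:\ \nu_l=\nu,\ n\in J_l}w_l.$$
Require $y_{\nu_c,n}\ge1$ for all $c\in\mathcal C$ and $n\in I_c$. The weights $w_l=1/m_l$ satisfy this. Choose feasible weights of minimum sum.

Then $y_{\nu,n}\le2$ for all $\nu$ and $n$. Indeed, by minimality, every interval of price $\nu$ and positive weight contains a point where $y_{\nu,\cdot}=1$. If the interval also contains $n$, it contains the nearest such point on the left of $n$ or the nearest on the right.

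For $n\in J_l$, give the pair $(l,n)$ *mass* $w_lr_{\nu_l}(n)$, and *value* $V_n$ times its mass. Let $\rho_n$ be the total mass on file $n$, and put
$$\mu_l=w_l\nu_l,\qquad\Phi=\sum_nV_n\rho_n,\qquad\Psi=\sum_l\mu_lf_l.$$
Selected users violate (8), so $\Phi\ge C\Psi$. Every $n\in I_c$ has $2^c<2V_n$, so $\sum_{c:\,n\in I_c}2^c\le4V_n$. Consequently
$$\Phi\ge\frac14\sum_{c\in\mathcal C}2^c\sum_{n\in I_c}\rho_n\ge\frac1{16}\sum_{c\in\mathcal C}k_c2^c.\tag{10}$$

### 5) Applying Lemma 2

Prices are powers of two, $r_{2\nu}(n)\ge\sqrt2\,r_\nu(n)$, and $y_{\nu,n}\le2$. So for any $t>0$, the pairs on file $n$ with $r_{\nu_l}(n)\le t$ have total mass at most $7t$. In particular $\rho_n\le7$, because $r_{\nu_l}\le1$ on $J_l$. We delete pairs in three rounds.

(i) Delete the pairs with $r_{\nu_l}(n)<\rho_n/16$. Their value is at most $\Phi/2$. A remaining pair with $\rho_n\ge t$ has $n\le256\nu_l/t^2$. Since $\sum_{n\le x}n^{-1/2}\le2\sqrt x$,
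$$\text{the remaining pairs of user }l\text{ with }\rho_n\ge t\text{ have mass at most }32\mu_l/t.\tag{11}$$

(ii) Delete the pairs with $\rho_n<1/n_{c(n)}$. Their value is at most $2^c$ in class $c$, and hence at most $16R$ in total.

(iii) Delete the pairs with $a_l\rho_n\ge1$. By (11) and (7), their value is at most $\sum_l32\mu_la_l\theta_l\le128\Psi$.

Let $x_{l,n}$ be $1/32$ times the mass of $(l,n)$ if the pair survives, and zero otherwise. Apply Lemma 2 with $\tilde\rho_n=\max\{\rho_n,1/n_{c(n)}\}$ in place of $\rho_n$, ordering the files by decreasing $\tilde\rho_n$.

Condition (4) holds because $\rho_n\le7$ and the mass of user $l$ is at most $2w_lm_l\le2$. A surviving pair has $\tilde\rho_n=\rho_n$, so the first two parts of (5) follow from $r_\nu\le\nu$ and (11). For the third part, a surviving pair $(l,n)$ and any file $i$ that is large for $l$ satisfy
$$\tilde\rho_n<1/a_l\le1/n_{c(i)}\le\tilde\rho_i.$$
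So all large files of $l$ precede $n$, and (7) applies. Lemma 2 now gives
$$R\ge\frac1{64}\Big(\frac\Phi2-16R-128\Psi\Big)-3\Psi=\frac\Phi{128}-\frac R4-5\Psi\ge\frac\Phi{256}-\frac R4.$$
Thus $\Phi\le320R$. Together with (9) and (10), this completes the proof. ∎

## Appendix D: Proof of Theorem 3

Put $Q(x)=\sum_{n>x}p_n$. We will choose integers $k_s$ with $k_{s+1}\ge bk_s$, and nondecreasing powers of two $m_s,\omega_s\ge1$, for $s=1,\dots,S$. Let $N=bk_S$, and number the users $0,\dots,m_S-1$.

The active sets of type $s$ are the intervals $[im_s,(i+1)m_s)$. Type $s$ has probability $\kappa/k_s$, and the interval is uniform within its type. In both parts $N>b$ and all $p_n>0$, so $R^*_{\rm avg}>0$.

**Superposed scheme.** Component $s$ stores files $1,\dots,bk_s$ at fraction $1/k_s$, and $\chi_s(l)=\lfloor l/\omega_s\rfloor$. For an interval of type $s$, the server proceeds as follows.

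1. It sends files $1,\dots,k_s$. These determine all components below $s$.
2. If $s<S$, it sends the XOR of the components above $s$, once for each value of $\chi_{s+1}$ on the interval. This suffices because $\chi_{s+1}$ determines all later colors.
3. It sends uncoded the requested files with index above $bk_s$.
4. If two or more users of one color $\chi_s$ request files above $k_s$, it serves them uncoded.
5. The remaining users have distinct colors, and Lemma 1 serves them with load at most $k_s$.

The average load is at most
$$2k_s+b\lceil m_s/\omega_{s+1}\rceil+m_sQ(bk_s)+m_s\omega_sQ(k_s)^2,\tag{12}$$
where the second term is absent for $s=S$.

**File-wise schemes.** Take disjoint file sets $\mathcal F_s$, and let $\bar h_s$ be the mean of $h_l(\mathcal F_s)$ over all users. Then $\sum_s\bar h_s\le\alpha b$. Apply (3) to the users that request files of $\mathcal F_s$, and average over requests and over intervals of type $s$. The mean load of type $s$ is at least
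$$\sum_{n\in\mathcal F_s}\big(1-e^{-m_sp_n}-m_sp_n\bar h_s\big).\tag{13}$$

**Part 1.** Take $S=\lceil8\alpha b\rceil$ and
$$k_s=b^s,\qquad m_s=b^{4s+1},\qquad\omega_s=b^{3s-1},\qquad\mathcal F_s=\{n:b^s<n\le b^{s+1}\}.$$
Let $p_n$ be constant on $\{1,\dots,b\}$ and on each $\mathcal F_s$, with $Q(b^s)=b^{-3s}$ for $1\le s\le S$. Then (12) is at most $5k_s$, so $R^*_{\rm avg}\le5\kappa S$.

We have $|\mathcal F_s|\ge b^{s+1}/2$ and $\sum_{n\in\mathcal F_s}m_sp_n\le b^{s+1}$. Each $n\in\mathcal F_s$ has $m_sp_n\ge7/8$, and hence $1-e^{-m_sp_n}\ge\frac12$. So (13) is at least $bk_s(\frac14-\bar h_s)$. The expected file-wise load is at least $\kappa b(S/4-\alpha b)\ge\kappa bS/8$. Finally, $\log L=(4S+1)\log b\le37\alpha b\log b$.

**Part 2.** Here $p_n=\Theta(n^{-\gamma})$ and $Q(x)=O(x^{1-\gamma})$. Put $t=1+\lceil\gamma/(\gamma-1)\rceil$ and $k_s=b^{ts}$. Obtain $m_s$ and $\omega_s$ by rounding $b^{\gamma-1}k_s^\gamma$ and $(k_s/b)^{\gamma-1}$ up to powers of two. Every term of (12) is then $O(k_s)$. For the second term, this uses $(t-1)(\gamma-1)\ge\gamma$ and $b\le k_s$.

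Let $N_s=b^{1-1/\gamma}k_s$ and $\mathcal F_s=\{n:N_s/2<n\le N_s\}$. These sets are disjoint, and $m_sp_n=\Theta(1)$ on $\mathcal F_s$. So (13) is at least $N_s(c_1-c_2\bar h_s)$, with $c_1,c_2>0$ depending only on $\gamma$. Take $S=\lceil2c_2\alpha b/c_1\rceil$. The file-wise load is then $\Omega(\kappa Sb^{1-1/\gamma})$, the superposed load is $O(\kappa S)$, and $\log L=O(S\log b)$. ∎

## Appendix E: Proof of Theorem 4

We use the constants, classes and scales of Appendix C. Fix any order of the files. Let $f_l$ be the power of two in $[M_l,2M_l)$, or zero if $M_l=0$. Put $\mathcal N_f=\{n:V_n\le2f,\ p_n>0\}$.

### 1) Files stored in full

Each user with $M_l>0$ stores all files of
$$O_l=\{n:H(W_n|Z_l,W_{<n})\le V_n/3\}.$$
Since $\sum_nI(W_n;Z_l|W_{<n})\le M_l$, they occupy at most $3M_l/2$.

Next we divide $\mathcal U_l=\mathcal N_{f_l}\setminus O_l$. If its total popularity is at most $1/(2L)$, call all its files *rare*. Otherwise, let $c_l$ be the largest $c$ such that its files of class at least $c$ have total popularity above $1/(2L)$. Put $\ell=2\lceil\log L\rceil+1$. A file of $\mathcal U_l$ is *rare* if its class exceeds $c_l$, and *tiny* if its class is at most $c_l-\ell$.

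In each of the $\ell$ classes $c$ in between, the user also stores the $u=\lfloor M_l/(4\ell2^c)\rfloor$ most popular files of $\mathcal U_l$, or all of them if there are fewer. This takes at most $M_l/4$ in total.

If such a class has more than $u$ files of $\mathcal U_l$, let $y$ be the popularity of the $(u+1)$-th, and put $p'_{l,n}=\min\{p_n,y\}$ for all files of $\mathcal U_l$ in the class. In all other cases put $p'_{l,n}=0$. Within any class $c$ where $p'_{l,\cdot}$ is nonzero,
$$\frac{\max_np'_{l,n}}{\sum_np'_{l,n}}\le\frac1{u+1}\le\frac{4\ell2^c}{M_l}.\tag{14}$$

### 2) Files stored in part

Fix $f>0$, a scale $m$, and a power of two $\nu$. The *levels* are the powers of two $r\le\min\{1,\nu\}$. Let $\mathcal T(r)$ consist of the $\nu/r^2$ largest files among $\{n\in\mathcal N_f:mp_n\ge r\}$, or all of them if there are fewer. For $n\in\mathcal N_f$, let $r_n$ be the largest level with $n\in\mathcal T(r_n)$. Put $r_n=0$ for other files, and let $\Phi(\nu)=\sum_nV_nr_n$.

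At most $\frac43\nu/r^2$ files have $r_n\ge r$. So for every file $n$ and every set $B$ of files,
$$r_n\le\min\{1,\nu,mp_n\},\qquad\sum_{n\in B}r_n\le3\sqrt{\nu|B|}.\tag{15}$$

Call $\nu$ *affordable* if $\Phi(\nu)\le C\nu f$. All large $\nu$ are affordable. If some $\nu$ is not, define the price of $(f,m)$ as twice the largest unaffordable value. Otherwise call $(f,m)$ *degenerate*, and take a price $\nu<1$ so small that $r_n=\nu$ on all of $\mathcal N_f$.

For each scale $m$, user $l$ computes $r_n/\nu$ at the price of $(f_l,m)$. Unless it already stores file $n$ in full, it stores the file at $1/\Lambda$ times the largest of these numbers. This takes at most $2\alpha\beta Cf_l/\Lambda\le\alpha M_l/8$. Since $\alpha\ge2$, the total memory is at most $(7/4+\alpha/8)M_l\le\alpha M_l$.

### 3) Delivery

Fix $\mathcal A$, and write $R=R_{\rm avg}(\mathcal A)$ for the original scheme. First send, once each, all files requested by some user $l$ with $V_{d_l}>2f_l$. Applying (3) to one such user per file shows that this costs at most $2R(\mathcal A,\mathbf d)$.

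Group the active users with $f_l>0$ by the value of $f_l$. Let group $j$ have value $f_j$, and let $m_j$ be the largest scale not exceeding its cardinality. Let $\nu_j$ be the price of $(f_j,m_j)$, with corresponding $r_n$, $\mathcal T(r)$ and $\Phi_j=\Phi(\nu_j)$. A request of this group for $n\in\mathcal N_{f_j}$ falls into one of four cases.

1. If $r_n=1$, send the file once. These files have total size at most $\Phi_j$.
2. If $r_n<\min\{1,\nu_j\}$ and $m_jp_n<2r_n$, send it uncoded. The group has fewer than $\beta m_j$ users, so the expected cost is at most $2\beta\Phi_j$.
3. If $r_n=r<\min\{1,\nu_j\}$ and $m_jp_n\ge2r$, then $\mathcal T(2r)$ has $\nu_j/(4r^2)$ files, each at least as large as file $n$. Lemma 1 with $q=r/(\nu_j\Lambda)$ serves all such requests of level $r$ with load at most $4\Lambda r\sum_{i\in\mathcal T(2r)}V_i$. The sum over $r$ is at most $4\Lambda\Phi_j$.
4. If $r_n=\nu_j<1$, call the request *residual*. Every user of the group stores at least a fraction $1/\Lambda$ of this file.

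In a degenerate group only the last case occurs. So the first three cases cost $O(\beta)\sum_j\nu_jf_j$, summed over the nondegenerate groups. Step 4 bounds this sum, and Step 5 treats the residual requests.

### 4) The sum $\sum_j\nu_jf_j$ is $O(R)$

Among nondegenerate groups of equal price, keep only the one with the largest $f_j$. This retains at least half of the sum. For each kept group, let $r^j_n$ be the levels at the unaffordable value $\nu'_j=\nu_j/2$. Put
$$\rho_n=\sum_jr_n^j,\qquad\Psi=\sum_j\nu'_jf_j.$$
Then $\sum_nV_n\rho_n\ge C\Psi$.

Retain the pair $(j,n)$ if $\sum_{i:\,\nu'_i\le\nu'_j}r^i_n\ge\rho_n/2$. The retained pairs carry at least half of each $\rho_n$. Fix $j$ and $t>0$, and let $B$ be the set of $n$ such that $(j,n)$ is retained and $\rho_n\ge t$. The $\nu'_i$ are distinct powers of two, so (15) gives $t|B|/2\le12\sqrt{\nu'_j|B|}$. Using (15) once more,
$$\sum_{n\in B}r^j_n\le72\nu'_j/t.\tag{16}$$
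Now discard the pairs with $\rho_n>1$. By (16) and $V_n\le2f_j$, this reduces $\sum V_nr^j_n$ by at most $144\Psi$.

Choose $m_j$ users of each kept group. Give them $\mu_l=\nu'_j/m_j$, and $x_{l,n}=r^j_n/(72m_j)$ on the remaining pairs. Set all other $x_{l,n}$ and $\mu_l$ to zero. Order the files with $\rho_n>0$ by decreasing $\rho_n$. By (15) and (16), we have $x_{l,n}\le p_n$, and conditions (4) and (5) hold. Lemma 2 gives
$$R\ge\frac{C\Psi/2-144\Psi}{144}-3\Psi\ge\Psi.$$
Hence the original sum $\sum_j\nu_jf_j$ is at most $4R$.

### 5) Residual requests

We return to the file order of Step 1. For $n\notin O_l$ we have $H(W_n|Z_l)\ge V_n/3$. Therefore
$$\mathbb E\max_{l\in\mathcal A}V_{d_l}\mathbf 1[d_l\notin O_l]\le3R.\tag{17}$$

Send rare and tiny requests uncoded. Given that a user makes a rare request, no other user does with probability at least $\frac12$. So by (17), rare requests cost at most $6R$. Also by (17), $2^{c_l}\le12LR$. A tiny file thus has size at most $6R/L$, and tiny requests cost at most $6R$.

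Independently mark each user's request with probability $p'_{l,d_l}/p_{d_l}$. Every residual request that still needs service is marked. Let $X_j=2^c$, where $c$ is the largest class marked in group $j$, and let $X_j=0$ if the group has no mark. By Lemma 1, these requests cost at most $\Lambda\sum_jX_j$.

Put $\tau=\lceil\log(576\ell)\rceil=O(\log\log L)$. Consider the groups for which $\log f_j$ lies in one residue class modulo $\tau$, in increasing order of $f_j$. In each such group that has a mark, let $l_j$ be the first user whose mark has the largest class, and let $n_j$ be its file. Let $U_j$ consist of $Z_{l_i}$ and $W_{n_i}$ for the earlier groups $i$. Then
$$H(U_j)\le3\sum_{i<j}f_i\le12\cdot2^{-\tau}M_{l_j}.$$
By (2) and the definition of $O_l$,
$$R(\mathcal A,\mathbf d)\ge\sum_jH(W_{n_j}|Z_{l_j},U_j)\ge\sum_j\Big[\frac{X_j}6-I(W_{n_j};U_j\mid Z_{l_j},W_{<n_j})\Big].$$

Condition on the marks of the other groups, and on which users of group $j$ are marked and in which classes. This fixes $X_j$, $l_j$ and the collection $U_j$. The file $n_j$ is then distributed in proportion to $p'_{l_j,\cdot}$ on its class. Since $\sum_nI(W_n;U_j|Z_{l_j},W_{<n})\le H(U_j)$, (14) bounds the conditional mean of the information term by
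$$48\ell\,2^{-\tau}X_j\le X_j/12.$$
Hence $\sum_j\mathbb EX_j\le12R$ within one residue class. At most $\min\{T,\tau\}$ residue classes occur. The residual requests therefore cost at most $12R+12\Lambda\min\{T,\tau\}R$. Adding the costs from Steps 3 and 4 proves the theorem. ∎

## Appendix F: Proof of Lemma 2

Give the users independent marks $\xi_l\in\{1,\dots,N',\infty\}$ with $\Pr[\xi_l=n]=x_{l,n}$. Couple them to the requests so that $d_l=\xi_l$ whenever $\xi_l$ is finite. Let $\mathcal S_n=\{l:\xi_l<n\}$.

Apply (2) to one user for each marked file $n$, in increasing order of $n$, with conditioning collection $(W_{<n},Z_{\mathcal S_n})$. This gives
$$R(\mathcal A,\mathbf d)\ge\sum_{n\text{ marked}}V_n-\sum_{l,n}\mathbf 1[\xi_l=n]\,I(W_n;Z_{\mathcal S_n},Z_l\mid W_{<n}).\tag{18}$$
By (4), file $n$ is marked with probability at least $1-e^{-\sum_lx_{l,n}}\ge\frac12\sum_lx_{l,n}$. It remains to bound the mean of the second sum in (18) by $3\sum_l\mu_lf_l$.

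Let user $l$ arrive at an independent exponential time of rate $\mu_l$, and let $P(t)$ be the set of users that have arrived by time $t$. Put
$$t_n=2/\rho_n,\qquad E_n=\{l:x_{l,i}>0\text{ for some }i\le n\},\qquad P_n=P(t_n)\cap E_n.$$
The sets $P_n$ increase with $n$. By (4), (5) and the monotonicity of $\rho_n$,
$$\Pr[l\in\mathcal S_n]\le\min\{\tfrac12,\mu_l/\rho_n\}\le1-e^{-\mu_lt_n}.$$
Also $\mathcal S_n\subseteq E_n$. Given $\xi_l=n$, the set $\mathcal S_n$ is therefore stochastically dominated by $P_n$. By the chain rule and (4), the mean of the second sum in (18) is at most
$$\sum_n\rho_n\,\mathbb E\,I(W_n;Z_{P_n}|W_{<n})+\sum_{l,n}x_{l,n}\,\mathbb E\,I(W_n;Z_l\mid Z_{P_n},W_{<n}).\tag{19}$$

Consider the second sum of (19) for a fixed $l$, starting at the first $n$ with $x_{l,n}>0$. Because $P_n$ increases, the information terms telescope to at most $H(Z_l|W_{<n})\le f_l$. Since $x_{l,n}\le\mu_l$, the second sum is at most $\sum_l\mu_lf_l$.

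For the first sum, fix a user set $E$ and a collection $U$ of files. The function $\varphi(t)=\mathbb E\,H(Z_{P(t)\cap E}|U)$ vanishes at zero and has derivative
$$\varphi'(t)=\sum_{l\in E}\mu_l\,\mathbb E\,H(Z_l\mid Z_{P(t)\cap E},U).$$
This derivative is nonincreasing, so $\varphi(t)/t$ is nonincreasing. Define
$$\Gamma_n=\frac{\mathbb E\,H(Z_{P_n}|W_{<n})}{t_n},\qquad\Gamma'_n=\frac{\mathbb E\,H(Z_{P_n}|W_{\le n})}{t_n},$$
with $\Gamma'_0=0$ and $E_0=\emptyset$. Use this monotonicity for the users of $E_{n-1}$. For the users of $E_n\setminus E_{n-1}$, use subadditivity, $\Pr[l\in P(t)]\le\mu_lt$, and (5). We obtain
$$\Gamma_n\le\Gamma'_{n-1}+\sum_{l\in E_n\setminus E_{n-1}}\mu_lf_l.$$
The first sum of (19) equals $2\sum_n(\Gamma_n-\Gamma'_n)$, which telescopes to at most $2\sum_l\mu_lf_l$. This proves (6). ∎

## References

[1] Q. Wang, Y. Cui, S. Jin, J. Zou, C. Li, and H. Xiong, "Optimization-based decentralized coded caching for files and caches with arbitrary sizes," arXiv:1905.01633, 2019.

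[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[6] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123, 2015.

[7] J. Zhang, X. Lin, C.-C. Wang, and X. Wang, "Coded caching for files with distinct file sizes," in *Proc. IEEE ISIT*, 2015.

[8] J. Zhang, X. Lin, and C.-C. Wang, "Closing the gap for coded caching with distinct file sizes," in *Proc. IEEE ISIT*, 2019.

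[9] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, vol. 10, no. 17, 2016.

[10] C. Tian and J. Chen, "Caching and delivery via interference elimination," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[11] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching," *IEEE Trans. Commun.*, vol. 66, no. 10, 2018.

[12] Y. Ma and D. Tuninetti, "On coded caching systems with offline users," in *Proc. IEEE ISIT*, 2022.

[13] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045, 2026.

[14] A. Malik, B. Serbetci, and P. Elia, "Coded caching in networks with heterogeneous user activity," arXiv:2201.10250, 2022.

[15] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, no. 2, 1994.

[16] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834, 2017.

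[17] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563, 2014.

[18] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," arXiv:1308.0178, 2013.
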